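# Physics-Informed Neural Networks Overcome the Curse of Dimensionality for the Boltzmann Equation, Uniformly in Time and in the Knudsen Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the error analysis of physics-informed neural networks (PINNs) in [E. Abdo, L. Chai, R. Hu, and X. Yang, arXiv:2407.08383], we prove that such networks approximate the nonlinear hard-sphere Boltzmann equation near a Maxwellian without the curse of dimensionality. In dimension $n$, with $p$ uncertain parameters and data of polynomial complexity, a `tanh` network of size polynomial in $n$, $p$ and $1/\delta$ has generalization error and total error at most $\delta$. The size is independent of the final time and, for well-prepared data, of the Knudsen number. The smallness threshold for the data is an absolute constant. The difficulty is that a particle needs about $n$ collisions to relax, so that collision trees are exponentially large. We replace the tree by a single weighted path whose variance grows at a dimension-free rate.

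## 1. Introduction

The unknown of a kinetic equation depends on time, position and velocity, and often on many uncertain parameters. The cost of a grid grows exponentially with the number of these variables. A second obstacle is the stiffness of the collision term at small Knudsen number. Neural network solvers have been proposed as a way around both [17].

Abdo, Chai, Hu and Yang [1] analyzed PINNs for the three-dimensional Boltzmann equation near a Maxwellian. They showed that the loss can be made small, and they estimated the error by the loss, with a factor exponential in time. They also proved an asymptotic preserving property for a linear collision operator. Their networks come from a general approximation theorem for Sobolev functions, whose size bound is exponential in the number of variables. This leaves open whether networks really escape the curse of dimensionality for the Boltzmann equation. We show that they do, in the sense of approximation, and that the bound on the size survives the fluid limit.

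### 1.1. Preliminaries

Let $n\ge3$, $p\ge0$, $d=n+p$ and $0<\varepsilon\le1$. The position $x\in\mathbb T^n$ and the parameter $z\in\mathbb T^p$ are combined into $y=(x,z)$. Tori have period $2\pi$ and normalized measure, and $m=(k,l)\in\mathbb Z^n\times\mathbb Z^p$ is the Fourier index. We consider

$$\varepsilon\partial_tf+\xi\cdot\nabla_xf=\frac1\varepsilon Q(f,f),\qquad Q(f,g)=n\iint|(\xi-\xi_*)\cdot\omega|\,(f'g'_*-fg_*)\,d\xi_*\,d\omega .$$

Here $\xi\in\mathbb R^n$, $d\omega$ is the uniform probability on $S^{n-1}$, and $\xi',\xi_*'$ are obtained by exchanging the $\omega$-components of $\xi$ and $\xi_*$. The factor $n$ fixes the unit of the Knudsen number $\varepsilon$: with it, the linearized spectral gap lies between two absolute constants (Proposition 2.4).

Let $M=(2\pi)^{-n/2}e^{-|\xi|^2/2}$ and $f=M(1+\varepsilon h)$. Then

$$\varepsilon\partial_th+\xi\cdot\nabla_xh=\varepsilon^{-1}Lh+\Gamma(h,h),\qquad h(0)=h_0,\tag{1.1}$$

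where $\Gamma(f,g)=M^{-1}Q(Mf,Mg)$ and $Lh=\Gamma(h,1)+\Gamma(1,h)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(M\,d\xi)$, and set

$$\langle f\rangle=\langle f,1\rangle,\qquad w=(1+|\xi|^2/n)^{1/2},\qquad\|f\|_w=\|w^{1/2}f\|,\qquad\|f\|_{1/w}=\|w^{-1/2}f\| .$$

The subscripts $L^2$, $L^2_w$, $L^2_{1/w}$ indicate the corresponding mean-square norms in $(t,y)$. We also use the Wiener, or spectral Barron, norm $\|F\|_{\mathbb A}=\sum_m\|\hat F(m)\|$.

Let $\mathbf P_0$ be the orthogonal projection onto $\ker L=\mathrm{span}\{1,\xi_1,\dots,\xi_n,|\xi|^2\}$, and let $\mathbf P_1=1-\mathbf P_0$. The conservation laws give $\mathbf P_0\Gamma(f,f)=0$. The micro-macro decomposition is

$$h=U+\varepsilon g,\qquad U=\mathbf P_0h .$$

The assumptions on the real datum $h_0=U_0+\varepsilon g_0$ involve an absolute constant $\eta_0$ and two numbers $K,\gamma\ge1$.

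- **(H1)** $\|h_0\|_{\mathbb A}\le\eta_0$, and $\int\mathbf P_0h_0\,dx=0$ for every $z$.
- **(H2)** $\sum_m(1+|m|)^2\big(\|\hat U_0(m)\|+\|\hat g_0(m)\|_w\big)+\varepsilon^{-1}\|\mathbf P_0(\xi\cdot\nabla_xh_0)\|_{\mathbb A}\le K$.
- **(H3)** For every $m$ and $0<\delta<1$, there is a circuit $\Phi(\xi)$ of size at most $(K/\delta)^\gamma$ with $\|\Phi-\hat g_0(m)\|\le\delta$.

Circuits, which include `tanh` networks, are defined below. Thus (H3) says that the datum is itself free of the curse of dimensionality. No smoothness in $\xi$ is assumed.

Throughout, $c$ and $C$ are positive **absolute** constants. They do not depend on $n,p,\varepsilon,T,K,\gamma$ or $\delta$.

### 1.2. PINNs for the Boltzmann equation

A *circuit* is a finite acyclic computation whose gates are affine combinations, products of two numbers, the threshold $\mathbf 1_{s\ge0}$, and $\tanh$. Its *size* is the number of gates and wires. A complex-valued circuit is a pair of real ones.

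A `tanh` *network* is a circuit with only affine and $\tanh$ gates, that is, a feed-forward network whose connections may skip layers. Our network $h_\theta$ has inputs $t,\cos y_i,\sin y_i,\xi_j$, so it is periodic.

We use the PDE residual, the local conservation residual and the global conservation residual:

$$\begin{aligned}
\mathcal R_i&=\varepsilon\partial_th_\theta+\xi\cdot\nabla_xh_\theta-\varepsilon^{-1}Lh_\theta-\Gamma(h_\theta,h_\theta),\\
\mathcal R_c&=\mathbf P_0(\partial_t+\varepsilon^{-1}\xi\cdot\nabla_x)h_\theta=\varepsilon^{-1}\mathbf P_0\mathcal R_i,\qquad\mathcal R_g=\int\mathbf P_0h_\theta\,dx .
\end{aligned}$$

On $[0,T]$, the *generalization error* and the *total error* are

$$\begin{aligned}
\mathcal E_G[\theta]^2&=\|\mathcal R_i\|_{L^2_{1/w}}^2+\|\mathcal R_c\|_{L^2}^2+\|\mathcal R_g\|_{L^2}^2+\int\|h_\theta(0)-h_0\|^2dy,\\
\mathcal E[\theta]^2&=\sup_{t\le T}\int\|h_\theta-h\|^2dy+\|\mathbf P_0(h_\theta-h)\|_{L^2}^2+\varepsilon^{-2}\|\mathbf P_1(h_\theta-h)\|_{L^2_w}^2 .
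\end{aligned}$$

All velocity integrals are Gaussian expectations, so the loss needs no truncation of the velocity domain. The last term of $\mathcal E$ measures the error in $g$, and not merely in $\varepsilon g$.

### 1.3. Main results

**Theorem 1.1.** *There are absolute constants $\eta_0,\eta_1,C>0$ with the following property. Under* (H1), *equation* (1.1) *has a global solution $h$, and for every $T>0$:*

1. *Every network with $\sup_{t\le T,\,y}\|h_\theta(t,y)\|\le\eta_1$ satisfies $\mathcal E[\theta]\le C\,\mathcal E_G[\theta]$.*
2. *If* (H2) *and* (H3) *hold and $0<\delta<1$, there is such a* `tanh` *network with*

$$\mathcal E_G[\theta]\le\delta,\qquad\operatorname{size}(h_\theta)\le\Big(\frac{(n+p)K}{\delta}\Big)^{C\gamma}.$$

This combines Proposition 3.2 with Theorems 5.2 and 6.1. It includes the physical case of three-dimensional hard spheres with any number of uncertain parameters. For well-prepared data, $K$ is independent of $\varepsilon$ and the networks capture the incompressible Navier–Stokes–Fourier limit (Theorem 7.1).

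The proof rests on one observation. The operator $\Gamma(f,g)$ sees $g$ only through its one-dimensional marginals, and a random marginal differs from a constant by only $O(n^{-1/2})\|g\|$. Each marginal is a function of a single velocity variable and can be stored in a small network. Once the marginals of the true solution are treated as coefficients, the equation is linear and is solved by following one weighted particle. The $n$ weights of size $1+O(n^{-1/2})$ collected in one relaxation time have a product with bounded variance.

**Remark 1.2.** Tensor Hermite expansions do suffer from the curse on this class. For $\varepsilon=1$, the datum $h_0=\eta_0\cos x_1\prod_i\operatorname{sign}\xi_i$ satisfies (H1)–(H3) with $K=Cn$ and $\gamma=1$. Each tensor Hermite coefficient of $\prod_i\operatorname{sign}\xi_i$ has square at most $(2/\pi)^n$. Relative error $1/2$ therefore requires at least $\frac34(\pi/2)^n$ terms.

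### 1.4. Related literature

Besides [1], error estimates for kinetic PINNs are known for radiative transfer [21], the linearized Boltzmann equation with uncertainty [25], and the BGK model [19].

Polynomial size bounds were obtained for linear and semilinear parabolic equations in [14, 15] and transferred to PINNs in [10, 11]. We take from [14] the device of freezing one realization of a Monte Carlo estimator. The closest mean-field result we know is [22], which approximates expectations for McKean–Vlasov diffusions with Lipschitz drift on a fixed time interval. We know of no earlier polynomial size bound for the nonlinear Boltzmann equation, even at fixed $T$ and $\varepsilon$.

In a fixed dimension, solutions near a Maxwellian go back to Ukai [24]. See [6] for estimates uniform in $\varepsilon$, [8] for recent progress, and [2] for explicit spectral gaps. We need constants that do not depend on the dimension, and we prove the required estimates below.

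Several of our tools are borrowed:

- The Wiener algebra was used for the Boltzmann equation in [13]. Its role in network approximation is due to Barron [4].
- The modified energy in Section 3 is of Kawashima's type [18].
- Formula (2.1) is a form of Carleman's representation [7].
- A tagged particle in the background of the true solution is the viewpoint of McKean and Tanaka [23].
- The Gaussian behavior of typical marginals is classical [12].

### 1.5. Organization of the paper

Section 2 estimates the collision operators, and Section 3 constructs the solution. Section 4 represents its microscopic part by random circuits. Sections 5 and 6 treat the generalization error and the total error. Section 7 proves the asymptotic preserving property, and Section 8 concludes.

## 2. Dimension-Free Estimates for the Nonlocal Operators $L$ and $\Gamma$

Let $\xi\sim M$, $\omega\sim d\omega$ and $b\sim N(0,1)$ be independent. We write $\mathbb E$ for the full expectation and $\mathbb E_{\omega,b}$ when $\xi$ is fixed. Put

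$$\alpha=\xi\cdot\omega,\qquad q=|\alpha-b|,\qquad\xi'=\xi+(b-\alpha)\omega,\qquad f'=f(\xi').$$

The *swap* $(\xi,b)\mapsto(\xi',\alpha)$ preserves the measure and $q$. Moreover, $\mathbb E_{\omega,b}\,q^2=w^2$, and $\mathbb E_{\omega,b}|\alpha|^j\le Cw^j$ for $j\le5$.

Define the marginals of $g$ by

$$g_\omega(a)=\mathbb E[g(\xi)\mid\xi\cdot\omega=a],\qquad g^\circ_\omega=g_\omega-\langle g\rangle,\qquad[g]^2=\mathbb E|g_\omega(b)|^2,$$

where $\omega$ is held fixed in the conditional expectation. Integrating out the part of $\xi_*$ orthogonal to $\omega$ gives

$$\Gamma(f,g)=\mathbb E_{\omega,b}\,\Gamma_{\omega,b}(f,g),\qquad\Gamma_{\omega,b}(f,g)=nq\,\big(f'g_\omega(\alpha)-fg_\omega(b)\big).\tag{2.1}$$

Let

$$\mathcal D(f)=\tfrac n2\,\mathbb E\,q|f'-f|^2=-\langle\Gamma(f,1),f\rangle,\qquad\|f\|_*^2=\mathcal D(f)+\|f\|_w^2,$$

and let $\|\cdot\|_{-*}$ be the dual norm. Note that $\|f\|_*\le C\sqrt n\,\|f\|_w$.

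Finally, $\Pi_J$ is the orthogonal projection onto polynomials of degree at most $J$. We use Gaussian hypercontractivity [16]: in any dimension, the Gaussian $L^4$ norm of a polynomial of degree $j$ is at most $3^{j/2}$ times its $L^2$ norm.

**Lemma 2.1 (Marginals).** *For $g\in L^2(M)$ we have $[g]\le\|g\|$ and*

$$n\,\mathbb E(1+b^2)|g_\omega^\circ(b)|^2\le C\|g\|^2,\qquad[g-\Pi_Jg]\le2J^{-1/2}\|g\|.\tag{2.2}$$

*Moreover, for every $\xi$,*

$$n\,\mathbb E_{\omega,b}\,q\,|g_\omega^\circ(b)|^2\le Cw(\xi)\|g\|^2 .\tag{2.3}$$

*Proof.* By Jensen's inequality, $\mathbb E_b|g_\omega(b)|^2\le\|g\|^2$ for each $\omega$. Let $\mathrm{He}_j$ be the normalized Hermite polynomials, and let $g_j$ be the component of $g$ of Hermite degree $j$. Then $g_\omega=\sum_jc_j(\omega)\mathrm{He}_j$, where

$$c_j(\omega)=\langle g_j,\mathrm{He}_j(\omega\cdot\xi)\rangle$$

is the restriction to the sphere of a homogeneous polynomial of degree $j$. Since $\langle\mathrm{He}_j(\omega\cdot\xi),\mathrm{He}_j(\tilde\omega\cdot\xi)\rangle=(\omega\cdot\tilde\omega)^j$, Schur's test gives

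$$\int|c_j|^2d\omega\le\mu_j\|g_j\|^2,\qquad\mu_j=\int|\omega_1|^jd\omega .$$

For $j=1$ the left side equals $\|g_1\|^2/n$. We have $\mu_3\le\mu_2=1/n$ and $\mu_{j+2}=\frac{j+1}{j+n}\mu_j$. As $n\ge3$, it follows that $(j+1)\mu_j\le4/n$ for $j\ge2$. Hence

$$\sum_{j\ge1}(j+1)\int|c_j|^2d\omega\le\frac4n\|g\|^2 .$$

The Hermite recurrence gives $\mathbb E_b\,b^2|g^\circ_\omega(b)|^2\le4\sum_{j\ge1}(j+1)|c_j|^2$, and (2.2) follows.

Now let $X(\omega)=\sum_{j\ge1}|c_j(\omega)|^2$. We claim that $\|X\|_{L^2(d\omega)}\le C\|g\|^2/n$. For $j\le3$, hypercontractivity and homogeneity give

$$\|c_j\|_{L^4(d\omega)}^2\le C\|c_j\|_{L^2(d\omega)}^2\le C\|g\|^2/n .$$

The sum over $j\ge4$ is at most $\|g\|^2$ pointwise, and its integral is at most $\mu_4\|g\|^2\le3\|g\|^2/n^2$. This proves the claim.

By Cauchy–Schwarz, $n\int|\alpha|X\,d\omega\le Cw\|g\|^2$. Together with $q\le|\alpha|+|b|$ and (2.2), this gives (2.3). ∎

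**Proposition 2.2 (Estimates for $\Gamma$).** *We have*

$$|\langle\Gamma(f,g),\phi\rangle|\le C\|f\|_*\|g\|\,\mathcal D(\phi)^{1/2},\qquad\|\Gamma(f,g)\|_{1/w}\le Cn\|f\|_w\|g\|,\tag{2.4}$$

$$\|w^{-1}\Gamma(f,g)\|\le2n\|f\|\,[g],\qquad\mathbb E_{\omega,b}\|\Gamma_{\omega,b}(f,g)\|^2\le Cn^2\|wf\|^2\|g\|^2 .\tag{2.5}$$

*Proof.* The swap gives

$$\langle\Gamma(f,g),\phi\rangle=-\langle g\rangle\frac n2\,\mathbb E\,q(f'-f)\overline{(\phi'-\phi)}+n\,\mathbb E\,qf\,g^\circ_\omega(b)\overline{(\phi'-\phi)} .$$

Cauchy–Schwarz and (2.3) yield the first bound in (2.4). The second follows by duality.

At fixed $\xi$, Cauchy–Schwarz bounds the gain term by $nw(\mathbb E_{\omega,b}|f'g_\omega(\alpha)|^2)^{1/2}$ and the loss term by $nw|f|[g]$. The swap then gives the first bound in (2.5). It also bounds the last expression in (2.5) by $Cn^2\,\mathbb E(\alpha^2+b^2)|f|^2|g_\omega(b)|^2$. For the term with $\alpha^2$, use $\mathbb E_b|g_\omega(b)|^2\le\|g\|^2$. For the term with $b^2$, use (2.2). ∎

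The next lemma controls both large velocities and the variance of our estimator.

**Lemma 2.3 (Lyapunov estimate).** *There is an absolute $\eta_2\in(0,\frac12]$ with the following property. Let $G$ be real with $\|G\|\le\eta_2$, and put $\rho=1+\langle G\rangle$ and $H=G^\circ_\omega(b)$. Then*

$$\mathcal L_G(\xi):=n\,\mathbb E_{\omega,b}\,q\big[(w'-w)(\rho+2H+2H^2)+4wH^2\big]\le C-cw^2 .$$

*Proof.* From $w'^2-w^2=(b^2-\alpha^2)/n$ we get

$$w'-w\le\frac{b^2-\alpha^2}{2nw},\qquad|w'-w|\le\frac{\alpha^2+b^2}{nw},\qquad q\,(w'-w)_+\le\frac{2b^2}{\sqrt n}.$$

Also $q(b^2-\alpha^2)\le-\frac12|\alpha|^3+C|b|^3$ and $\mathbb E_{\omega,b}|\alpha|^3\ge(w^2-1)^{3/2}$. Since $\frac12\le\rho\le\frac32$, the first displayed inequality bounds the term containing $\rho$ by $C-cw^2$.

The second gives $n\,\mathbb E_{\omega,b}\,q|w'-w|^2\le Cw^3$. By (2.3), the term linear in $H$ is then at most $C\eta_2w^2$. The third, with (2.2) and (2.3), bounds the terms quadratic in $H$ by $C\eta_2^2w^2$. It remains to take $\eta_2$ small. ∎

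**Proposition 2.4 (Coercivity).** *After decreasing $\eta_2$, we have, for $\|f\|_w<\infty$ and $\|G\|\le\eta_2$,*

$$-\langle Lf,f\rangle\ge c\|\mathbf P_1f\|_*^2,\qquad-\operatorname{Re}\langle\Gamma(f,1+G),f\rangle+|\langle f\rangle|^2\ge c\|f\|_*^2 .\tag{2.6}$$

*Moreover, $\|\Psi\|_*+\|w\Psi\|\le C\|\Psi\|$ for polynomials $\Psi$ of degree at most three.*

*Proof.* **Step 1. Reflections of the relative velocity.** Let $\xi_*\sim M$ be independent of $(\xi,\omega)$, with $b=\xi_*\cdot\omega$. Write $\xi-\xi_*=\sqrt n\,r\sigma$ with $|\sigma|=1$. For a function $\Phi(\xi,\xi_*)$, let $\Phi^\natural$ be its average over $\sigma$ at fixed $\xi+\xi_*$ and $r$. A collision replaces $\sigma$ by $\sigma-2(\sigma\cdot\omega)\omega$.

By Laplace's formula, the zonal harmonic of degree $\ell$, normalized to equal one at the pole, is

$$Z_\ell(\cos\beta)=\int_{S^{n-2}}(\cos\beta+i\tau_1\sin\beta)^\ell d\tau,$$

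where $d\tau$ is the uniform probability. Since $\int\tau_1^2d\tau\le\frac12$, we have $|Z_\ell(\cos\beta)|\le1-\frac14\sin^2\beta$ for $\ell\ge1$. Thus

$$\int|\omega_1|\big(1-Z_\ell(1-2\omega_1^2)\big)d\omega\ge\mu_3-\mu_5\ge\tfrac13n^{-3/2}.$$

Expanding in spherical harmonics and using the Funk–Hecke formula, we obtain

$$n\,\mathbb E\,q|\Phi'-\Phi|^2\ge\tfrac23\,\mathbb E\,r|\Phi-\Phi^\natural|^2 .\tag{2.7}$$

**Step 2. Comparison with Maxwell molecules.** Let $\mathsf Tf=\mathbb E[f(\xi)^\natural\mid\xi]$, so that $\mathbb E|f(\xi)^\natural|^2=\langle\mathsf Tf,f\rangle$. Bobylev's identity [5] says that the velocity Fourier transform of $M\mathsf Tf$ is

$$\int\widehat{Mf}(\zeta^+)\hat M(\zeta^-)\,d\sigma,\qquad\zeta^\pm=\tfrac12(\zeta\pm|\zeta|\sigma).$$

If $f$ has Hermite degree $j$, then $\widehat{Mf}/\hat M$ is a homogeneous polynomial of degree $j$. So on Hermite degree $j$ and angular degree $\ell$, the operator $\mathsf T$ has eigenvalue $\int\kappa^jZ_\ell(\kappa)\,d\sigma$, where $\kappa=((1+\sigma_1)/2)^{1/2}$.

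We have $\int\kappa^2=\frac12$, $\int\kappa^4\le\frac13$ and $Z_2(\kappa)\le\kappa^2$. Hence the eigenvalue is $\frac12$ on $\xi_i$ and on $|\xi|^2-n$, and at most $6^{-1/2}$ on $(\ker L)^\perp$. Consequently, $\mathbb E|\Phi-\Phi^\natural|^2\ge\frac13\|f\|^2$ in each of the two cases

$$\Phi=f(\xi)+f(\xi_*)\ \text{ with }\mathbf P_0f=0,\qquad\quad\Phi=f(\xi)\ \text{ with }\langle f\rangle=0 .$$

Every ball of radius $r_0\sqrt n$ has Gaussian measure at most $(\sqrt e\,r_0)^n$. Therefore

$$\mathbb E\,\mathbf 1_{r<r_0}|\Phi-\Phi^\natural|^2\le\mathbb E\,\mathbf 1_{r<r_0}|\Phi|^2\le4(\sqrt e\,r_0)^n\|f\|^2 .$$

Take $r_0=1/10$ and apply (2.7). In the first case, $-\langle Lf,f\rangle=\frac n4\mathbb E\,q|\Phi'-\Phi|^2$. We conclude that

$$-\langle Lf,f\rangle\ge c\|\mathbf P_1f\|^2,\qquad\mathcal D(f)\ge c\|f-\langle f\rangle\|^2 .\tag{2.8}$$

**Step 3. Weighted norms.** We have $(w'-w)(|f'|^2/w'-|f|^2/w)\le|f'-f|^2$ pointwise. By the swap, $\langle-\mathcal L_0|f|^2/w\rangle\le\mathcal D(f)$. Lemma 2.3 then gives

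$$\|f\|_w^2\le C(\mathcal D(f)+\|f\|^2).$$

By (2.4), we also have $-\langle Lf,f\rangle\ge\mathcal D(f)-C\|f\|\mathcal D(f)^{1/2}$. Applying these two bounds to $\mathbf P_1f$ and using (2.8) proves the first inequality in (2.6). The second follows in the same way for $G=0$, and then for small $G$ by (2.4).

**Step 4. Polynomials.** For fixed $\omega$, hypercontractivity and the Gaussian Poincaré inequality give

$$\mathbb E_{\xi,b}\,q|\Psi'-\Psi|^2\le C\,\mathbb E_{\xi,b}|\Psi'-\Psi|^2\le C\|\omega\cdot\nabla\Psi\|^2 .$$

Averaging in $\omega$ yields $\mathcal D(\Psi)\le C\|\nabla\Psi\|^2\le C\|\Psi\|^2$. Hypercontractivity also bounds $\|w\Psi\|$. ∎

## 3. Uniform Estimates for the Solution

For a function $f(t,\xi)$ on $[0,T]$ or $[0,\infty)$, let

$$\mathcal N_\lambda(f)=\sup_te^{\lambda t}\|f\|+\Big(\int e^{2\lambda t}\big(\|\mathbf P_0f\|^2+\varepsilon^{-2}\|\mathbf P_1f\|_*^2\big)dt\Big)^{1/2}.$$

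**Lemma 3.1.** *There is an absolute $\lambda_0>0$ with the following property. Let $k\in\mathbb Z^n$, $\mathbf P_0S=0$, $\mathbf P_1S_0=0$, and*

$$\partial_tf+i\varepsilon^{-1}(k\cdot\xi)f=\varepsilon^{-2}Lf+\varepsilon^{-1}S+S_0 .$$

*Then, for $0\le\lambda\le\lambda_0$,*

$$\mathcal N_\lambda(f)^2\le C\|f(0)\|^2+C\int e^{2\lambda t}\big(\|S\|_{-*}^2+\|S_0\|^2+\mathbf 1_{k=0}\|\mathbf P_0f\|^2\big)dt .$$

*Proof.* For fixed $n,k,\varepsilon$, the operator in the equation is bounded from $V=L^2(wM)$ to $V'$ and satisfies Gårding's inequality by (2.6). Lions' theorem [20] gives a unique solution in $L^2_{\rm loc}(V)\cap H^1_{\rm loc}(V')$ and justifies the energy identity. With $U=\mathbf P_0f$ and $f^\perp=\mathbf P_1f$, we get

$$\frac d{dt}\|f\|^2+c\varepsilon^{-2}\|f^\perp\|_*^2\le C\|S\|_{-*}^2+2\|S_0\|\|U\| .\tag{3.1}$$

This suffices for $k=0$. Otherwise, rotate so that $k$ points along the first axis, and put $\nu=|k|/\varepsilon\ge1/\varepsilon$. For $U=\varrho+u\cdot\xi+\vartheta(|\xi|^2-n)/\sqrt{2n}$, Gaussian integration gives

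$$\|\mathbf P_1(\xi_1U)\|^2=\Big(2-\frac2n\Big)|u_1|^2+\sum_{j\ge2}|u_j|^2+\frac{n+2}n|\vartheta|^2\ge\|U-\varrho\|^2 .$$

Set $I_1=\operatorname{Re}\langle i\xi_1U,f^\perp\rangle$ and $I_2=\operatorname{Re}(i\varrho\,\overline{u_1})$. We have $\|\mathbf P_1(\xi_1U)\|_*\le C\|U\|$, $\|Lf\|_{-*}\le C\|f^\perp\|_*$ and $\|\partial_tU\|\le C\nu\|f\|+\|S_0\|$. The equation therefore gives

$$\begin{aligned}
\dot I_1&\le-\nu\|U-\varrho\|^2+C\nu\|f\|\|f^\perp\|+C\|U\|\big(\varepsilon^{-2}\|f^\perp\|_*+\varepsilon^{-1}\|S\|_{-*}\big)+C\|f\|\|S_0\|,\\
\dot I_2&\le-\tfrac\nu2|\varrho|^2+C\nu\big(\|U-\varrho\|^2+\|f^\perp\|^2\big)+C\|f\|\|S_0\| .
\end{aligned}$$

For a small absolute $c_1$, the quantity $I=(I_1+c_1I_2)/\nu$ satisfies $|I|\le C\|f\|^2$ and

$$\dot I\le-c\|U\|^2+C\big(\varepsilon^{-2}\|f^\perp\|_*^2+\|S\|_{-*}^2+\|S_0\|^2\big).$$

Add a small multiple of this inequality to (3.1). The resulting energy is comparable to $\|f\|^2$, and its dissipation is comparable to $\|U\|^2+\varepsilon^{-2}\|f^\perp\|_*^2$. Multiplying by $e^{2\lambda t}$ and integrating completes the proof. ∎

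On $[0,\infty)$, define $\|h\|_{\mathbb X}=\sum_m\mathcal N_{\lambda_0}(\hat h(m))$.

**Proposition 3.2.** *If $\eta_0$ is small enough and* (H1) *holds, then* (1.1) *has a unique solution with $\|h\|_{\mathbb X}\le C_0\eta_0$, where $C_0$ is absolute. It satisfies $\int\mathbf P_0h\,dx=0$. Under* (H2), *with $N_m=\mathcal N_{\lambda_0}(\hat h(m))$,*

$$\sum_m(1+|m|)^2N_m\le CK,\qquad\|h(\cdot+s)-h\|_{\mathbb X}\le C\sqrt n\,Ks^{1/2}\quad(0<s\le1).\tag{3.2}$$

*Proof.* By (2.4),

$$\Big(\int e^{2\lambda_0t}\|\widehat{\Gamma(f,g)}(m)\|_{-*}^2dt\Big)^{1/2}\le C\sum_{m'}\mathcal N_{\lambda_0}(\hat f(m'))\,\mathcal N_{\lambda_0}(\hat g(m-m')).\tag{3.3}$$

Map $f$ to the solution of the linear problem with datum $h_0$ and source $S=\Gamma(f,f)$. The macroscopic modes with $k=0$ remain zero. By Lemma 3.1 and (3.3), the image has norm at most $C\eta_0+C\|f\|_{\mathbb X}^2$, and the map is a contraction on a ball of radius $C_0\eta_0$.

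The bounded weights $\varpi(m)=\min\{(1+|m|)^2,j\}$ satisfy $\varpi(m+m')\le2\varpi(m)+2\varpi(m')$. Hence $\sum\varpi N_m\le CK+C\eta_0\sum\varpi N_m$. Absorbing the last term and letting $j\to\infty$ gives the first bound in (3.2).

On $[0,s]$, the function $e=h-h_0$ solves the linear problem with zero datum and

$$S=Lg_0-\mathbf P_1(\xi\cdot\nabla_xh_0)+\Gamma(h_0,h)+\Gamma(e,h),\qquad S_0=-\varepsilon^{-1}\mathbf P_0(\xi\cdot\nabla_xh_0).$$

In Lemma 3.1, summed over $m$, the term $\Gamma(e,h)$ is absorbed. By (H2), the other terms contribute at most $C\sqrt nKs^{1/2}$. This bounds $\|h(s)-h_0\|_{\mathbb A}$. The contraction estimate, applied to the two solutions $h(\cdot+s)$ and $h$, gives the second bound. ∎

From now on, $C_0\eta_0\le\min\{\eta_2,\eta_1/2\}$, where $\eta_1$ is the absolute constant fixed in the proof of Theorem 6.1.

Only polynomially many Fourier modes matter. Put

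$$A_m=(1+|m|)N_m+\sum_{m'}N_{m'}N_{m-m'}+\|\hat g_0(m)\|_w,\qquad\Lambda_J=\{m:A_m\ge1/J\}.$$

The set $\Lambda_J$ is symmetric, and $\sum(1+|m|)A_m\le CK$. Therefore

$$\#\Lambda_J\le CKJ,\qquad|m|\le CKJ\ \text{ on }\Lambda_J,\qquad\sum_{m\notin\Lambda_J}A_m^2\le CK/J .\tag{3.4}$$

## 4. Representation by Random Circuits

In Sections 4 and 5 we assume (H1)–(H3). We write $\mathsf A$ for any quantity bounded by $(dK)^C$, and $\mathsf P$ for any quantity bounded by $(dK/\delta)^C$. Time integrals are over $(0,\infty)$.

**Theorem 4.1.** *For $0<\delta<1$ there is a jointly measurable random function $Y(t,y,\xi)$, whose expectation we denote by $\mathbf E$, such that*

$$\|g-\mathbf EY\|_{L^2_w}\le\delta,\qquad\mathbf E\|Y\|_{L^2_w}^2\le\mathsf P .$$

*For each $(t,y)$, the function $\xi\mapsto Y(t,y,\xi)$ is a circuit of expected size at most $\mathsf P^\gamma$.*

*Proof.* Let $\mathcal T=\varepsilon^2\partial_t+\varepsilon\xi\cdot\nabla_x$ and $\mathcal B_Ff=\Gamma(f,1+\varepsilon F)-\langle f\rangle$. Since $\langle g\rangle=0$ and $\varepsilon\partial_tU=-\mathbf P_0(\xi\cdot\nabla_xh)$, equation (1.1) gives

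$$\mathcal Tg=\mathcal B_hg+S,\qquad S=\Gamma(1,g)+\Gamma(U,h)+\Psi,\qquad\Psi=\mathbf P_0(\xi\cdot\nabla_xh)-\xi\cdot\nabla_xU .$$

The function $\Psi$ is a cubic polynomial in $\xi$. Choose an orthonormal basis $\varphi_1=1,\varphi_2,\dots,\varphi_{n+2}$ of $\ker L$. Then

$$S=\sum_i\Gamma(\varphi_i,G_i)+\Psi,\qquad G_i=\langle h,\varphi_i\rangle h+\mathbf 1_{i=1}\,g .$$

The $m$-th Fourier coefficients of $G_i$ and $\Psi$ have norm at most $CA_m$ in $L^2(dt\,M\,d\xi)$. In particular, $\|S\|_{L^2}\le\mathsf A$ by (2.5).

Let $\chi=\mathbf 1_{|\xi|\le R}$ with $R\ge2$, so that $w\le R$ on its support. Suppose that $\sup_{t,y}\|F\|\le\eta_2$. Then $\chi\mathcal B_F\chi$ is bounded on $L^2$ by (2.5). By (2.6), a function $e=\chi e\in L^2_w$ with $\mathcal Te=\chi\mathcal B_Fe+Z$ satisfies

$$\|e\|_{L^2_w}^2\le C\int\|e(0)\|^2dy+C\|Z\|_{L^2_{1/w}}^2 .\tag{4.1}$$

The same holds with $\chi$ replaced by $1$. In both cases the energy identity follows by integrating along characteristics.

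**Step 1. Large velocities.** Let $g_R$ solve $\mathcal Tg_R=\chi(\mathcal B_hg_R+S)$ with $g_R(0)=\chi g_0$. By (4.1), $\|g_R\|_{L^2_w}\le\mathsf A$.

Take $G=\varepsilon h$, $\rho=1+\langle G\rangle$ and $H=G^\circ_\omega$. Since $\rho\ge\frac12$, every real $f$ satisfies

$$2ff'(\rho+H(\alpha))\le\rho f^2+f'^2\big(\rho+2H(\alpha)+2H(\alpha)^2\big).$$

Multiplying by $nqw$, subtracting the loss term and using the swap, we get

$$2\langle\Gamma(f,1+G),wf\rangle\le\langle\mathcal L_Gf^2\rangle\qquad\text{for }f=\chi f.$$

Test the equation for $g_R$ with $wg_R$. Lemma 2.3 and Young's inequality give

$$\|wg_R\|_{L^2}^2\le C\Big(\int\|g_0\|_w^2dy+\|g_R\|_{L^2}^2+\|S\|_{L^2}^2\Big)\le\mathsf A .$$

Hence $\|\mathcal B_hg_R+S\|_{L^2}\le\mathsf A$ by (2.5). The difference $g-g_R$ solves the untruncated equation with source $(1-\chi)(\mathcal B_hg_R+S)$ and datum $(1-\chi)g_0$. Since $w\ge R/\sqrt n$ outside the ball, (4.1) yields

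$$\|(1-\chi)g\|_{L^2_w}\le\|g-g_R\|_{L^2_w}\le\mathsf AR^{-1/2}.\tag{4.2}$$

**Step 2. Simple coefficients.** For an integer $J\ge3$, let $E_J(s)=\exp\big(\frac{2\pi i}J\lfloor\frac{Js}{2\pi}\rfloor\big)$. This is a periodic step function within $2\pi/J$ of $e^{is}$. For real $F$, put

$$\mathcal KF=\operatorname{Re}\sum_{m\in\Lambda_J}E_J(m\cdot y)\,\Pi_J\hat F(m).$$

The function $\mathcal KF$ need not be close to $F$, but its marginals are close to those of $F$. Indeed, (2.2), (3.4) and Plancherel's theorem give

$$\sup_t\int[h-\mathcal Kh]^2dy+\sum_i\iint[G_i-\mathcal KG_i]^2dy\,dt+\|\Psi-\mathcal K\Psi\|_{L^2}^2\le\mathsf A/J .\tag{4.3}$$

Let $\tilde h=\mathcal Kh$. Then $\sup_{t,y}\|\tilde h\|\le\|h\|_{\mathbb X}\le\eta_2$. By (H3), choose circuits $\Phi_m$ with $\|\Phi_m-\hat g_0(m)\|\le J^{-2}$, and define

$$\tilde g_0=\operatorname{Re}\sum_{m\in\Lambda_J}E_J(m\cdot y)\Phi_m,\qquad\tilde S_{\omega,b}=\sum_i\Gamma_{\omega,b}(\varphi_i,\mathcal KG_i)+\mathcal K\Psi,\qquad\tilde S=\mathbb E_{\omega,b}\tilde S_{\omega,b}.$$

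Then $\int\|g_0-\tilde g_0\|^2dy\le\mathsf A/J$. By (2.5), $\mathbb E_{\omega,b}\|\tilde S_{\omega,b}\|_{L^2}^2\le\mathsf A$.

Let $\tilde g$ solve $\mathcal T\tilde g=\chi(\mathcal B_{\tilde h}\tilde g+\tilde S)$ with $\tilde g(0)=\chi\tilde g_0$. The function $e=\chi g-\tilde g$ satisfies

$$\mathcal Te-\chi\mathcal B_{\tilde h}e=\chi\big(\mathcal B_h((1-\chi)g)+\varepsilon\Gamma(\chi g,h-\tilde h)+S-\tilde S\big).$$

Estimate the first term on the right by (2.4) and (4.2). Estimate the others by (2.5) and (4.3), using $\int\sup_y\|g\|^2dt\le\|h\|_{\mathbb X}^2$. Then (4.1) gives

$$\|g-\tilde g\|_{L^2_w}\le\mathsf A\big(R^{-1/2}+RJ^{-1/2}\big).$$

Fix $R\le\mathsf P$ and then $J\le\mathsf P$ so that this is at most $\delta/2$.

**Step 3. A single weighted path.** From now on, $\rho=1+\varepsilon\langle\tilde h\rangle\in[\frac12,\frac32]$ and $H=\varepsilon\tilde h^\circ_\omega$, both evaluated at $(t,y)$. Let $\mathcal U(t,s)$ be the propagator of $\mathcal Tf=\chi\mathcal B_{\tilde h}f$ on functions supported in $|\xi|\le R$. By (2.6), its norm on $L^2(dy\,M\,d\xi)$ is at most $e^{-c(t-s)/\varepsilon^2}$.

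We introduce three types of marks. A mark of type 1 or 2 is a triple $(\omega,b,a)$ with $0<a<2(R+|b|)$. For each of these two types, the intensity is $n$ times the law of $(\omega,b)$ times $da$. A mark of type 3 is a velocity $\xi_0$, with intensity $M\,d\xi_0$. The total intensity $\mu$ has mass at most $CnR$.

Each mark acts on bounded Borel functions $F(y,\xi)$ that vanish for $|\xi|>R$. The result is zero for $|\xi|>R$, and for $|\xi|\le R$ it is

$$\mathcal O_1F=\begin{cases}(1+2H(\alpha))F(y,\xi'),&a\le q/2,\\F(y,\xi'),&q/2<a\le\rho q,\\F(y,\xi),&a>\rho q,\end{cases}$$

$$\mathcal O_2F=\big(1-2H(b)\mathbf 1_{a\le q/2}\big)F(y,\xi),\qquad\mathcal O_3F=-F(y,\xi_0).$$

Thus the density $\rho$ enters through the collision rate, and only the small fluctuation $H$ enters the collision weights. Since $\rho q<2(R+|b|)$ on the ball, (2.1) gives

$$\int(\mathcal O-1)F\,d\mu=\chi\mathcal B_{\tilde h}F-F .\tag{4.4}$$

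Take a Poisson process of times and marks with intensity $\varepsilon^{-2}dt\,d\mu$. Form the time-ordered product of the operators attached to its points in $(s,t)$, with free transport between consecutive points. Let $\mathcal V(t,s)$ be this product multiplied by $e^{(t-s)/\varepsilon^2}$.

Because $H$ is a polynomial with bounded coefficients, the sup-norm bounds of the operators $\mathcal O$ are square integrable for $\mu$. Summing over the number of Poisson points therefore gives an absolutely convergent Dyson series. By (4.4), $\mathbf E\,\mathcal V(t,s)F=\mathcal U(t,s)F$.

**Step 4. The second moment.** Each operator $\mathcal O$ multiplies a single value of $F$ by a weight. Hence

$$Z=e^{-2(t-s)/\varepsilon^2}\,\mathbf E|\mathcal V(t,s)F|^2$$

is given by the same Dyson series, with squared weights and datum $|F|^2$. It is nonnegative and vanishes outside the ball. Inside the ball it solves

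$$\mathcal TZ=n\,\mathbb E_{\omega,b}\,q\Big[\big(\rho+2H(\alpha)+2H(\alpha)^2\big)Z'-\big(\rho+2H(b)-2H(b)^2\big)Z\Big]+\langle Z\rangle-Z .$$

The coefficient of $Z'$ is nonnegative, so extending the integral of that term to all $\xi$ only increases it. Multiply by $wM$, integrate, and use the swap. By Lemma 2.3,

$$\varepsilon^2\frac d{dt}\int\langle wZ\rangle dy\le\int\big\langle(\mathcal L_{\varepsilon\tilde h}+2)Z\big\rangle dy\le C\int\langle wZ\rangle dy .$$

Consequently,

$$\mathbf E\int\|\mathcal V(t,s)F\|_w^2\,dy\le e^{C(t-s)/\varepsilon^2}\int\|F\|_w^2\,dy .\tag{4.5}$$

The constant is independent of $n$, $R$ and $J$, although the Poisson process has of order $nR$ points in a time $\varepsilon^2$.

**Step 5. Short memory.** Duhamel's formula reads

$$\tilde g(t)=\mathcal U(t,0)\chi\tilde g_0+\int_0^{t/\varepsilon^2}\mathcal U(t,t-\varepsilon^2r)\,\chi\tilde S(t-\varepsilon^2r)\,dr .$$

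Let $\tau\ge1$. Draw $r$ uniformly in $[0,\tau]$, and draw a fresh pair $(\omega,b)$, independently of each other and of the Poisson process. Define

$$Y(t)=\mathbf 1_{t\le\varepsilon^2\tau}\,\mathcal V(t,0)\chi\tilde g_0+\tau\,\mathbf 1_{\varepsilon^2r\le t}\,\mathcal V(t,t-\varepsilon^2r)\,\chi\tilde S_{\omega,b}(t-\varepsilon^2r).$$

The decay of $\mathcal U$, Minkowski's inequality and (4.5) give

$$\|\tilde g-\mathbf EY\|_{L^2_w}\le\mathsf AR^{1/2}e^{-c\tau},\qquad\mathbf E\|Y\|_{L^2_w}^2\le\mathsf AR\,\tau^2e^{C\tau}.$$

Take $\tau$ to be a large absolute multiple of $\log(dK/\delta)$. Then the first quantity is at most $\delta/2$ and the second is at most $\mathsf P$.

**Step 6. The circuit.** Fix $(t,y)$ and all the randomness. Each of the two terms of $Y$ is evaluated by moving backward through the Poisson points, updating a position, a velocity and a weight. The weight is set to zero if the velocity is ever outside the ball. The times and marks do not depend on $\xi$, and the expected number of points is at most $CnR\tau$.

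While the weight is nonzero, the position stays within $R\tau$ of $x$. On that range, each function $E_J(m\cdot\,)$ with $m\in\Lambda_J$ is a combination of at most $CKJ^2R\tau$ thresholds. The marginals of $\Pi_J\hat h(m)$ and $\Pi_J\hat G_i(m)$ are polynomials of degree at most $J$ in one variable. Thus every update uses at most $\mathsf P$ gates and wires.

The same bound holds for $\tilde S_{\omega,b}$, since a cubic polynomial in $\xi$ costs $Cn^3$. Finally, evaluating $\tilde g_0$ costs $\mathsf P(KJ^2)^\gamma$. The expected size is therefore at most $\mathsf P^\gamma$. ∎

## 5. Generalization Error Estimates

The following lemma uses the standard finite-difference emulation of products; see [9].

**Lemma 5.1.** *A circuit $\Phi(\xi)$ of size $s$ with $\|\Phi\|_w<\infty$ is a limit in $\|\cdot\|_w$ of bounded* `tanh` *networks of size at most $Cs$.*

*Proof.* As $\beta\to\infty$,

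$$\frac{\beta^2\big(\tanh(1+a/\beta)+\tanh(1-a/\beta)-2\tanh1\big)}{\tanh''(1)}\to a^2,\qquad\frac{1+\tanh(\beta a+\sqrt\beta)}2\to\mathbf 1_{a\ge0}.$$

The first limit holds in $C^1_{\rm loc}$ and gives products by polarization. The second holds at every point.

First replace $\Phi$ by $\beta\tanh(\Phi/\beta)$. Then replace the product and threshold gates one at a time, from the last to the first. At each stage all later gates are continuous and the output is bounded, so dominated convergence applies. ∎

**Theorem 5.2.** *Assume* (H1)–(H3). *For $T>0$ and $0<\delta<1$ there is a* `tanh` *network of size at most $(dK/\delta)^{C\gamma}$ with $\sup_{t\le T,\,y}\|h_\theta\|\le\eta_1$ and $\mathcal E_G[\theta]\le\delta$.*

*Proof.* The residuals contain $\varepsilon^{-1}$. We therefore first use approximations that commute with the singular terms, and afterwards perturb only at order $\varepsilon$. It suffices to obtain $\mathcal E_G\le C\delta$.

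**Step 1. Finitely many modes and times.** Let $\zeta$ be a fixed smooth probability density supported in $(0,1)$. For $0<\sigma<1$, put $\zeta_\sigma=\sigma^{-1}\zeta(\cdot/\sigma)$, $\Lambda=\Lambda_{\lceil1/\sigma\rceil}$, and

$$\mathcal SF(t)=\sum_{m\in\Lambda}e^{im\cdot y}\int\zeta_\sigma(s)\hat F(t+s,m)\,ds .$$

By (3.2), (3.3) and (3.4),

$$\|\mathcal Sh-h\|_{L^2_w}^2+\sup_t\int\|\mathcal Sh-h\|^2dy+\|\mathcal S\Gamma(h,h)-\Gamma(h,h)\|_{L^2_{1/w}}^2\le\mathsf A\sigma .$$

Let $t_j=j\Delta$ with $\Delta\le1$, and let $T_*$ be one of these nodes. Let $\mathcal I$ be piecewise linear interpolation in time, with the values at the nodes $t_j\ge T_*$ replaced by zero.

Let $F$ be $\mathcal Sh$, measured in $L^2(dy;\|\cdot\|_w)$, or $\mathcal S\Gamma(h,h)$, measured in $L^2(dy;\|\cdot\|_{1/w})$. By Cauchy–Schwarz in $s$, the function $F$ and its first two time derivatives have norm at most $\mathsf A\sigma^{-5/2}e^{-\lambda_0t}$. Hence

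$$\|\mathcal IF-F\|_{H^1_t}+\|\mathcal I\partial_tF-\partial_tF\|_{L^2_t}\le\mathsf A\sigma^{-5/2}\big(\Delta+\Delta^{-1/2}e^{-\lambda_0T_*}\big).$$

Set $h^\flat=\mathcal{IS}h$ and $\mathcal C=(\partial_t\mathcal I-\mathcal I\partial_t)\mathcal Sh$. Choose $\sigma^{-1}$, $\Delta^{-1}$ and $T_*$ in this order, each at most $\mathsf P$, so that

$$\|h^\flat-h\|_{L^2_w}+\sup_t\Big(\int\|h^\flat-h\|^2dy\Big)^{1/2}+\|(\mathcal{IS}-1)\Gamma(h,h)\|_{L^2_{1/w}}+\|\mathcal C\|_{L^2}\le\frac\delta n .\tag{5.1}$$

By construction, $\sup_{t,y}\|h^\flat\|\le\|h\|_{\mathbb X}\le\eta_1/2$.

**Step 2. The residuals of $h^\flat$.** The operator $\mathcal{IS}$ commutes with $\xi\cdot\nabla_x$, $L$ and $\mathbf P_0$, and $\mathcal S$ commutes with $\partial_t$. Applying $\mathcal{IS}$ to (1.1), we find

$$\mathcal R_i=\varepsilon\mathcal C+\mathcal{IS}\Gamma(h,h)-\Gamma(h^\flat,h^\flat),\qquad\mathcal R_c=\mathbf P_0\mathcal C,\qquad\mathcal R_g=0 .$$

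Write $\Gamma(h^\flat,h^\flat)-\Gamma(h,h)=\Gamma(h^\flat-h,h^\flat)+\Gamma(h,h^\flat-h)$. Since $\int\sup_y\|h\|_w^2dt\le C$, the bounds (2.4) and (5.1) show that this difference is at most $C\delta$ in $L^2_{1/w}$. The initial residual is also controlled by (5.1). Thus $h^\flat$ has generalization error at most $C\delta$.

**Step 3. The velocity profiles.** With the hat functions $\psi_j$ of the grid,

$$h^\flat=\sum_{t_j<T_*}\sum_{m\in\Lambda}\psi_j(t)e^{im\cdot y}\big(U_{j,m}+\varepsilon g_{j,m}\big),\qquad g_{j,m}=\iint\zeta_\sigma(s)g(t_j+s,y)e^{-im\cdot y}dy\,ds .$$

There are at most $\mathsf P$ terms. Each $U_{j,m}\in\ker L$ is a circuit of size at most $Cn$.

Let $0<\delta_1<\delta$, and apply Theorem 4.1 with accuracy $\sigma^{1/2}\delta_1$. Draw $s$ from $\zeta_\sigma$ and $y$ uniformly, independently of $Y$, and consider the random circuit $Y(t_j+s,y)e^{-im\cdot y}$. In $\|\cdot\|_w$, its mean is within $C\delta_1$ of $g_{j,m}$, and its second moment is at most $(dK/\delta_1)^C$.

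The average of $(dK/\delta_1)^{C}$ independent copies, with a larger $C$, has mean-square error at most $C\delta_1^2$. Its expected size is at most $(dK/\delta_1)^{C\gamma}$. By Markov's inequality, some realization $\Phi_{j,m}$ satisfies both bounds up to a factor $3$. Put

$$e=\operatorname{Re}\sum_{j,m}\psi_j(t)e^{im\cdot y}(\Phi_{j,m}-g_{j,m}),\qquad h^\sharp=h^\flat+\varepsilon e .$$

The function $e$ vanishes for $t\ge T_*$, and

$$\sup_{t,y}\big(\|e\|_w+\|\partial_te\|_w+\|\nabla_xe\|_w\big)\le\mathsf P\delta_1,$$

where $\mathsf P$ does not depend on $\delta_1$. Passing from $h^\flat$ to $h^\sharp$ changes $\mathcal R_i$ and $\mathcal R_c$ by, respectively,

$$\varepsilon^2\partial_te+\varepsilon\xi\cdot\nabla_xe-Le-\varepsilon\Gamma(e,h^\sharp)-\varepsilon\Gamma(h^\flat,e)\qquad\text{and}\qquad\mathbf P_0(\varepsilon\partial_t+\xi\cdot\nabla_x)e .$$

No negative power of $\varepsilon$ appears. By (2.4), all four residuals change by at most $\mathsf P\delta_1$. Choose $\delta_1^{-1}\le\mathsf P$ so that this change is at most $\delta$ and $\sup_{t,y}\|h^\sharp\|\le3\eta_1/4$.

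**Step 4. Conversion to a `tanh` network.** The function $h^\sharp$ is a sum of at most $\mathsf P$ products of three factors: a hat function, a function $\cos(m\cdot y)$ or $\sin(m\cdot y)$, and a real circuit in $\xi$. We approximate the factors separately.

- A hat function is a combination of three ramps. The ramp $a_+$ is the limit of $a(1+\tanh\beta a)/2$, locally uniformly and in $H^1_{\rm loc}$.
- The function $e^{im\cdot y}$ is computed from the inputs by $\sum_i|m_i|\le\mathsf P$ complex multiplications.
- Lemma 5.1 applies to the circuits in $\xi$.

All remaining products have bounded arguments, and they are emulated in $C^1_{\rm loc}$ as in Lemma 5.1.

We obtain networks of one fixed size $\mathsf P^\gamma$ that converge to $h^\sharp$ in $\sup_{t\le T,\,y}\|\cdot\|_w$. Their derivatives in $t$ and $x$ converge in $L^2_w$ on $[0,T]$. For fixed $\varepsilon$ and $T$, the generalization error is continuous under this convergence, by (2.4). A sufficiently accurate member of the sequence is the required network. Its weights depend on $\varepsilon$ and $T$, but the bound on its size does not. ∎

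## 6. Total Error Estimates

**Theorem 6.1.** *There is an absolute $\eta_1>0$ such that, under* (H1), *every network with $\sup_{t\le T,\,y}\|h_\theta\|\le\eta_1$ satisfies $\mathcal E[\theta]\le C\mathcal E_G[\theta]$.*

*Proof.* The Fourier coefficients of $e=h_\theta-h$ solve the equation of Lemma 3.1 with

$$S=\Gamma(e,h_\theta)+\Gamma(h,e)+\mathbf P_1\mathcal R_i,\qquad S_0=\mathcal R_c .$$

The first two terms of $S$ add up to $\Gamma(h_\theta,h_\theta)-\Gamma(h,h)$, so $\mathbf P_0S=0$. Let

$$X^2=\sup_{t\le T}\int\|e\|^2dy+\int_0^T\!\!\int\big(\|\mathbf P_0e\|^2+\varepsilon^{-2}\|\mathbf P_1e\|_*^2\big)dy\,dt .$$

This quantity is finite, and $\mathcal E[\theta]\le X$. By Proposition 2.4, $\mathbf P_1$ is bounded for $\|\cdot\|_*$ by an absolute constant. Thus $\|\mathbf P_1\mathcal R_i\|_{-*}\le C\|\mathcal R_i\|_{1/w}$. By (2.4),

$$\begin{aligned}
\iint\|\Gamma(e,h_\theta)\|_{-*}^2\,dy\,dt&\le C\eta_1^2X^2,\\
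\iint\|\Gamma(h,e)\|_{-*}^2\,dy\,dt&\le CX^2\int\sup_y\|h\|_*^2\,dt\le C\|h\|_{\mathbb X}^2X^2 .
\end{aligned}$$

Apply Lemma 3.1 with $\lambda=0$ and sum over $m$. Since $\int\mathbf P_0h\,dx=0$, the extra terms at $k=0$ add up to $\|\mathcal R_g\|_{L^2}^2$. Plancherel's theorem gives

$$X^2\le C\mathcal E_G[\theta]^2+C\big(\eta_1^2+\|h\|_{\mathbb X}^2\big)X^2 .$$

As $\|h\|_{\mathbb X}\le\eta_1/2$, the last term is absorbed when $\eta_1$ is a small absolute constant. ∎

## 7. Asymptotic Preserving Property

Consider a datum that is independent of $\varepsilon$ and has the form

$$h_0=u_0(y)\cdot\xi+\vartheta_0(y)\frac{|\xi|^2-n-2}2,\qquad\nabla_x\cdot u_0=0 .\tag{7.1}$$

**Theorem 7.1.** *Suppose that* (7.1) *satisfies* (H1) *and $\sum_m(1+|m|)^2\|\hat h_0(m)\|\le K$. Let $U^0=u\cdot\xi+\vartheta(|\xi|^2-n-2)/2$, where $(u,\vartheta)$ solves*

$$\partial_tu+u\cdot\nabla_xu+\nabla_x\mathfrak p=\nu_n\Delta_xu,\qquad\nabla_x\cdot u=0,\qquad\partial_t\vartheta+u\cdot\nabla_x\vartheta=\kappa_n\Delta_x\vartheta,\tag{7.2}$$

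*with data $(u_0,\vartheta_0)$ and with the transport coefficients $\nu_n,\kappa_n>0$ of $L$.*

1. *For all $\varepsilon\in(0,1]$ and $T>0$, a network of size at most $(dK/\delta)^C$ achieves $\mathcal E_G[\theta]+\mathcal E[\theta]\le\delta$.*
2. *Every family of networks $h_{\theta_\varepsilon}$ with $\sup_{t\le T,\,y}\|h_{\theta_\varepsilon}\|\le\eta_1$ satisfies*

$$\limsup_{\varepsilon\to0}\ \sup_{t\le T}\Big(\int\|\mathbf P_0h_{\theta_\varepsilon}-U^0\|^2dy\Big)^{1/2}\le C\limsup_{\varepsilon\to0}\mathcal E_G[\theta_\varepsilon].$$

*Proof.* We have $g_0=0$ and $\mathbf P_0(\xi\cdot\nabla_xh_0)=0$. Hence (H2) and (H3) hold with $\gamma=1$ and the same $K$ for all $\varepsilon$. The first statement follows from Theorems 5.2 and 6.1.

For the second, Theorem 6.1 reduces the claim to $U^\varepsilon\to U^0$ in $C([0,T];\mathbb A)$. This is the classical fluid limit, and we recall the argument. By (3.2) and the Arzelà–Ascoli theorem, a subsequence of $U^\varepsilon$ converges in that space to some $U$. We may also assume that $g^\varepsilon\rightharpoonup g$ in $L^2_w$. The two projections of (1.1) are

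$$\partial_tU^\varepsilon+\varepsilon^{-1}\mathbf P_0(\xi\cdot\nabla_xU^\varepsilon)+\mathbf P_0(\xi\cdot\nabla_xg^\varepsilon)=0,$$

$$Lg^\varepsilon=\mathbf P_1(\xi\cdot\nabla_xU^\varepsilon)-\Gamma(h^\varepsilon,h^\varepsilon)+\varepsilon^2\partial_tg^\varepsilon+\varepsilon\mathbf P_1(\xi\cdot\nabla_xg^\varepsilon).$$

By (2.4), $\Gamma(h^\varepsilon,h^\varepsilon)\to\Gamma(U,U)$ in $L^2_{1/w}$. Let $\mathbb P$ be the orthogonal projection onto the kernel of the skew-adjoint operator $\mathbf P_0\,\xi\cdot\nabla_x\mathbf P_0$. It annihilates the singular term in the first equation. In the limit, $U=\mathbb PU$ and

$$\partial_tU+\mathbb P\,\mathbf P_0\Big(\xi\cdot\nabla_xL^{-1}\big(\mathbf P_1(\xi\cdot\nabla_xU)-\Gamma(U,U)\big)\Big)=0 .$$

Since $\Gamma(U,U)=-\frac12L(U^2)$, the moment computation of [3] identifies this system with (7.2). By (3.2) the limit has bounded gradient, so it is unique by the $L^2$ energy estimate. Hence the whole family converges. ∎

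**Remark 7.2.** Suppose that a fixed datum satisfies (H1)–(H3) at $\varepsilon=1$ but is not well prepared. Then it satisfies them at any $\varepsilon$ with $K$ replaced by $CK/\varepsilon$. The size bound becomes polynomial in $1/\varepsilon$, while Theorem 6.1 remains uniform.

## 8. Conclusion

Near a Maxwellian, the nonlinear hard-sphere Boltzmann equation admits PINN approximations of size polynomial in the dimension, the number of uncertain parameters and the inverse accuracy. The bound holds on arbitrarily long time intervals and, for well-prepared data, throughout the diffusive limit. The loss controls the error with an absolute constant. The polynomial bound comes from the fact that collisions see the background gas only through its one-dimensional marginals.

These results concern approximation and stability. We have not optimized the exponent or bounded the magnitude of the weights. We also do not prove that a training algorithm using finitely many collocation points finds these networks. Those questions, and the case of data far from equilibrium, remain open.
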